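# Crowdsourcing with Updated Probabilities: A Constant-Factor Strategy for One-to-One Record Linkage, and Its Failure on Larger Entities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the choice of pairwise questions for crowdsourced Entity Resolution (ER) in the model of Vesdapunt, Bellare and Dalvi. A classifier gives each candidate pair among $n$ records a match probability, the truth is drawn from these probabilities conditioned on transitivity, and the crowd answers correctly. Their guarantees are linear in the number of entities, and they left open the analysis of strategies that update the probabilities after each answer. We analyze the basic such strategy, which always asks the pair with the largest posterior match probability.

Suppose every entity has at most two records, as when two duplicate-free sources are linked. We prove that the strategy is then within an absolute constant factor of the optimal adaptive strategy, for every candidate graph and all probabilities. A deterministic polynomial-time algorithm achieves the same guarantee in $\lceil\log_2 n\rceil+2$ rounds. When stopped early, both are within a constant factor of the best tradeoff between questions and missed matches.

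The strategy needs the restriction to two records. With three duplicate-free sources it can be $\Omega(n^{1/7})$ times worse than optimal, and with entities of $O(\log n)$ records it can be $n^{1-o(1)}$ times worse. With entities of at most $s$ records, its cost is $O(n^{1-1/(3s)}(\mathrm{OPT}+n))$.

## 1. INTRODUCTION

Entity Resolution (ER) asks which records of a database describe the same real-world object. A common design lets a machine score the candidate pairs and lets people decide them. People are expensive, so the system infers what it can. If a product in one catalog has been matched to a product in another, and neither catalog contains duplicates, then every other pair involving these two products is settled for free. The number of questions therefore depends on their order.

Wang et al. [23] proposed asking pairs in decreasing order of match probability. Vesdapunt, Bellare and Dalvi [21] formalized the problem and showed that this order can be $\Omega(n)$ times worse than optimal, while no strategy without redundant questions is more than $O(n)$ times worse. They gave two strategies with ratio $O(k)$, where $k$ is the expected number of entities. These guarantees make no use of the probabilities. When entities are small we have $k=\Theta(n)$, and the guarantees hold for every strategy.

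There is a natural repair: recompute the probabilities after every answer, and ask the pair that is now most likely to match. We call this strategy $\pi_{upd}$. Updating is suggested in [21, Section 8], where its analysis is left open. The general theory of greedy decision trees does not settle it. Its ratios are at least logarithmic in the number of hypotheses, and here that logarithm can be of order $n\log n$.

We show that the answer changes sharply between entities of two records and entities of three. Our contributions are as follows:

- For entities of at most $s$ records, $\pi_{upd}$ asks $O(n^{1-1/(3s)}(\mathrm{OPT}+n))$ questions in expectation (Section 4.1).
- Its ratio can be $\Omega(n^{1/7})$ with three duplicate-free sources, and $n^{1-o(1)}$ with entities of $O(\log n)$ records (Sections 4.2 and 4.3). These bounds need no complexity assumption. Like the lower bound in [21], they use probabilities exponentially close to 0 or 1.
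- Our main result is that, for entities of at most two records, $\pi_{upd}$ is within an absolute constant factor of optimal on every instance. So is a deterministic polynomial-time algorithm with logarithmically many rounds. The guarantee covers both complete resolution and early stopping (Section 5).
- For entities of at most two records, the polynomial-time algorithm keeps a constant ratio when the input odds are wrong by a bounded factor (Section 7).

The constant in our main result is very large, of order $10^{14}$, and we have not tried to optimize it.

## 2. RECORD LINKAGE AND THE CROWD

In one-to-one record linkage, two files describe overlapping sets of entities and neither file contains duplicates [7, 19]. The truth is a matching between the files. A classifier scores each pair in isolation, so its scores ignore the competition between pairs for the same record.

**Example 1.** *Take records $u_1,\dots,u_m$ and $v_1,\dots,v_m$. The pair $(u_i,v_j)$ is a candidate when $i\le j$, and has odds $\Gamma\,2^{j-i}$. For large $\Gamma$, the truth is almost certainly the only perfect matching, which joins each $u_i$ to $v_i$. Sorting by the classifier's probabilities asks all $\binom m2$ wrong pairs first. The posterior probability of each correct pair is close to 1, so $\pi_{upd}$ asks about $m$ questions.*

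The example does not show that $\pi_{upd}$ is always good. An unlikely pair might be worth asking because its answer makes many other matches predictable. We will see that this can save a polynomial factor when entities have three records, but only a constant factor when they have two.

## 3. PROBLEM FORMULATION

We use the model of [21]. An instance is a graph $G=(\mathbb X,E)$ on $n$ records, with a probability $p(e)\in(0,1)$ on each edge. Let $\lambda_e=p(e)/(1-p(e))$ be the *odds* of $e$. A *clustering* is a partition of $\mathbb X$ into cliques of $G$. Drawing the edges independently and conditioning on transitivity gives the distribution

$$\mathbf Q(C)\ \propto \prod_{e\text{ inside a cluster of }C}\lambda_e .$$

**Evaluation Strategies.** A question asks whether two records are in the same cluster of the hidden clustering $C\sim\mathbf Q$. A pair is *open* if its answer does not follow from the earlier answers. A strategy asks open pairs until none is left. Its cost, $\mathtt{cost}(\pi)$, is the expected number of questions. We write $\pi_{opt}$ for an optimal strategy and $\mathrm{OPT}$ for its cost.

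By [21, Lemmas 4 and 5], every strategy receives exactly $|c|-1$ YES answers inside each cluster $c$. It also asks at least one question between any two clusters that are completely joined in $G$.

The strategy $\pi_{upd}$ asks an open pair whose match probability under $\mathbf Q$, conditioned on all answers so far, is largest. Ties are broken by any fixed rule.

**Pair Instances.** In a *pair instance*, clusters have at most two records. The truth is a matching $M$ of $G$, and

$$\mathbf Q(M)=\frac1Z\prod_{e\in M}\lambda_e .$$

This is exactly the model above when $G$ has no triangle, and in particular when $G$ is bipartite. Our results on pair instances allow any $G$.

Deleting the edges answered NO, and the endpoints of the edges answered YES, leaves the *residual graph*. The posterior is the pair instance on that graph with the same odds. Every strategy must ask all edges of $M$ and all edges between two unmatched records.

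**Entropy.** Logarithms are natural unless marked. We write $H$ for entropy, $I$ for mutual information, and $|x|=\sum_e x_e$. We use two standard coding bounds.

**Lemma 2.**

1. *Suppose a procedure that knows $Y$ determines $X$ by yes/no questions, with $q$ questions and $j$ YES answers in expectation. Then $H(X\mid Y)\le j\log(1/\theta)+\theta q$ for every $\theta>0$.*
2. *For a random set $S\subseteq E$ and a positive vector $x$, we have $H(S)\le\sum_e\Pr[e\in S]\log(1/x_e)+|x|$.*

*Proof.* If nonnegative weights $w$ on the outcomes sum to at most 1, then the entropy is at most $\mathbb E\log(1/w)$. For (1), give a transcript with $a$ questions and $b$ YES answers the weight $\theta^b(1+\theta)^{-a}$. For (2), give $S$ the weight $e^{-|x|}\prod_{e\in S}x_e$. □

## 4. COMPLEXITY ANALYSIS

This section treats entities with more than two records. It is not needed for Section 5.

### 4.1 Worst case bounds

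Suppose all clusters have at most $s$ records, and let $N=\mathrm{OPT}+n$. We first show that if the whole clustering is cheap to find, then no small part of it has much entropy.

**Lemma 3.** *Let $\mathcal K$ be a set of clusters of $C$, chosen as any function of $C$. If $\mathbb E|\mathcal K|\le J$ and $0<J\le N$, then*

$$H(\mathcal K)\le(3s-1)J\log(N/J)+3J .$$

*Proof.* Let $U$ be the union of $\mathcal K$, and let $\mathcal R$ be the set of the other clusters. Each of $\mathcal K$ and $\mathcal R$ determines $U$, so

$$H(\mathcal K)=H(U)+I(\mathcal K;\mathcal R\mid U)+H(\mathcal K\mid\mathcal R).$$

Apply Lemma 2(1) with $\theta=J/N$. Testing each record for membership in $U$ gives $H(U)\le sJ\log(N/J)+J$. Given $\mathcal R$, we can find $\mathcal K$ by running $\pi_{opt}$ and asking only its questions inside $U$. This gives $H(\mathcal K\mid\mathcal R)\le(s-1)J\log(N/J)+J$.

For the middle term, fix a value $u$ of $U$. Conditioned on $u$ being a union of clusters, the clusterings inside and outside $u$ are independent. The law of $(\mathcal K,\mathcal R)$ given $U=u$ is this product law conditioned on a further event, whose probability is at least $\Pr[U=u]$. Its relative entropy from the product law is thus at most $\log(1/\Pr[U=u])$. Mutual information is the least relative entropy from a product law, so $I(\mathcal K;\mathcal R\mid U)\le H(U)$. □

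**Theorem 4.** *If all clusters have at most $s$ records, then*

$$\mathtt{cost}(\pi_{upd})=O\big(n^{1-1/(3s)}(\mathrm{OPT}+n)\big),$$

*with an absolute implied constant.*

*Proof.* Consider the first time at which every open pair has posterior below $1/(4n)$. Call the components of the YES answers *groups*. Each group is a whole cluster with probability at least $3/4$. So two groups with an open pair between them are, with probability at least $1/2$, two completely joined clusters. There is at most one further question per such pair of groups. Hence the expected number of further questions is at most $2\,\mathrm{OPT}$.

Now consider the earlier questions, and let $t=n^{1-1/(3s)}$. Those with posterior at least $1/t$ number at most $t\cdot\mathrm{OPT}$ in expectation. Call the others *expensive*. Let $F$ be the set of expensive pairs answered YES, and let $J=\mathbb E|F|$. There are at most $4nJ$ expensive questions in expectation, and we may assume $J>0$.

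Given the past, $F$ determines the answer to an expensive question. If that question has posterior $\rho<1/t$, its answer has entropy at least $\rho\log t$. The chain rule for the mutual information between $F$ and the transcript therefore gives $H(F)\ge J\log t$.

Let $\mathcal K$ be the set of clusters containing a pair of $F$. Testing all pairs inside these clusters, and using Lemma 2(1) with $\theta=s^{-2}$, gives $H(F\mid\mathcal K)\le2J\log s+J$. By Lemma 3,

$$\log t\le(3s-1)\log(N/J)+4+2\log s .$$

Thus $J=O(Nt^{-1/(3s-1)})=O(Nn^{-1/(3s)})$, and the theorem follows. □

### 4.2 Analysis for three sources

As in [21, Lemma 10], we use extreme probabilities to control $\mathbf Q$. Give each edge a *primary* and a *secondary* integer weight, both polynomially bounded and zero unless specified. Call a clustering *best* if it maximizes the primary weight inside its clusters and, subject to this, the secondary weight.

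Combine the two into one polynomially bounded integer weight $w_e$ with the same maximizers, and set $\lambda_e=n^{2nw_e}$. There are at most $n^n$ clusterings. So all clusterings that are not best have, together, at most $n^{-n}$ times the probability of a single best one.

After any answers consistent with a best clustering, the posterior is therefore within $n^{-n}$ of uniform on the consistent best clusterings. This error affects none of the comparisons below, and we argue with the uniform distribution. The good strategies we describe ask all open pairs if they see an answer inconsistent with every best clustering.

In our first construction, one hidden shift makes every entity cheap to find. The strategy $\pi_{upd}$ instead keeps asking questions that say nothing about the shift.

**Grids.** Let $d$ be large, and put $m=d^5$, $t=2d^2$ and $L=td^2$. A *grid* is a $d\times d$ array of records. Take grids $A_1,\dots,A_m$, grids $C_1,\dots,C_m$ and grids $B_1,\dots,B_{m+t}$. Add the following edges:

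- all pairs between $A_i$ and $C_i$, for each $i$;
- all pairs of an $A$-record and a $B$-record with the same row number;
- all pairs of a $C$-record and a $B$-record with the same column number.

**Selector.** List the records of $B_1,\dots,B_t$, grid by grid, as $\ell_1,\dots,\ell_L$. List those of $B_{m+1},\dots,B_{m+t}$ in the same way as $h_1,\dots,h_L$. Add a path $g_0,\dots,g_{2L}$. Join $\ell_j$ to $g_{2j-2}$ and $g_{2j-1}$, and join $h_j$ to $g_{2j-1}$ and $g_{2j}$. Add a record $g_*$, joined to $g_{2yd^2}$ for $y=0,\dots,t$.

**Weights.** The *leaders* are the $A$-records, the odd path records and $g_*$. No two leaders are adjacent. Every edge at a leader has primary weight 1. An edge between $A_i$ and $B_j$ has secondary weight $ij$. The edge from $g_*$ to $g_{2yd^2}$ has secondary weight $-yd^2m(m+1)/2$.

**Hiding the selector.** Replace each of $g_0,\dots,g_{2L},g_*$ by $t+1$ nonadjacent copies that inherit its edges and weights. For each replaced record, add $t$ *helpers*, joined only to its copies, by edges of primary weight 3.

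There are $n=\Theta(d^7)$ records. The graph is tripartite, so it describes three duplicate-free sources. One part consists of the leaders, one of the $C$-records and even path records, and one of the $B$-records and helpers.

**Lemma 5.** *A uniformly random best clustering consists of the following independent uniform choices:*

1. *for each selector record, a matching of its helpers to all but one of its copies;*
2. *a shift $y\in\{0,\dots,t\}$;*
3. *for each $i$, a row-preserving bijection from $A_i$, and a column-preserving bijection from $C_i$, to the positions of a grid.*

*The two records sent to a position in (3) form a cluster with the record at that position of $B_{i+y}$.*

*Proof.* If a helper is alone, move to it a copy that has no helper. This gains primary weight 3 and loses at most 2. So in a best clustering exactly one copy of each selector record remains, and we identify it with that record.

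The primary weight is now largest when $g_*$ is in a pair and every other leader is in a triangle. This is attainable. Suppose $g_*$ takes $g_{2yd^2}$. Then $g_{2j-1}$ is forced to take $\ell_j$ for $j\le yd^2$, and $h_j$ for $j>yd^2$. This leaves exactly the grids $B_{y+1},\dots,B_{y+m}$ for the $A$-records.

By the rearrangement inequality, the secondary weight is largest exactly when every $A_i$ uses $B_{i+y}$. It then equals

$$d^2\sum_i i(i+y)-yd^2m(m+1)/2,$$

which does not depend on $y$. The choices that remain are those in (3). □

**Theorem 6.** *There are tripartite instances with $\mathtt{cost}(\pi_{upd})=\Omega(n^{1/7})\cdot\mathrm{OPT}$.*

*Proof.* A good strategy first resolves the helpers, with $O(Lt^2)=O(d^8)$ questions. It finds $y$ and confirms the selector's clusters with $O(L)$ more. Each record of $A_i$ or $C_i$ now has only $d$ possible partners in $B_{i+y}$, so $2md^3$ questions find the other clusters. No cluster is a singleton and $G$ has no clique of size four, so no open pair remains. Thus $\mathrm{OPT}=O(d^8)$.

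Now suppose that only $A$–$C$ pairs have been asked. The choices (1) and (2) of Lemma 5 are still uniform. Every pair of another type then has posterior at most $1/(t+1)<1/(2d^2)$. An $A$-record not yet linked to its $C$-partner has an open pair of posterior at least $1/d^2$. So $\pi_{upd}$ asks only $A$–$C$ pairs until it has found all $j=md^2$ matches among them.

These matches determine the choices (3), whose entropy is $2dm\log(d!)\ge2j\log(d/e)$. Lemma 2(1) with $\theta=e^3/d^2$ shows that finding them takes at least $jd^2/e^3=\Omega(d^9)$ questions in expectation. The ratio is $\Omega(d)$. □

### 4.3 Analysis for larger entities

With entities of logarithmic size, $\pi_{upd}$ is almost as bad as a strategy can be. We again hide one cheap global choice. This time, learning it reveals the remaining entities by elimination.

**Lines.** Let $m$ be large and $r=\lceil20\log_2m\rceil$. We need a set $Y$ of $t=m^{1-o(1)}$ integers in $[0,m/(2r)]$ such that

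$$\alpha y_1+\beta y_2=(\alpha+\beta)y_3,\qquad 1\le\alpha,\beta\le r,$$

forces $y_1=y_2=y_3$. Behrend's construction [3, 1] provides one. Let $D=\lceil\sqrt{\log m}\rceil$, and let $b$ be the largest integer with $(2rb)^D\le m/(2r)$. Among the $D$-digit numbers in base $2rb$ whose digits are less than $b$, keep those with the most common sum of squared digits. There are at least $b^{D-2}/D=m^{1-o(1)}$ of them. The equation involves no carries, and a sphere contains no three collinear points.

Take $r$ *base columns*, each a copy of $\mathbb Z_m$. For $x\in\mathbb Z_m$ and a *slope* $y\in Y$, the *line* $(x,y)$ contains record $x+jy$ of column $j$, for each $j$. Join two base records if they lie on a common line. Two lines share at most one record. By the choice of $Y$, a clique that meets every base column is a line.

**Extra columns.** Add $r$ *check columns* and one *pool*, each with $m$ records. For every slope and each of these extra columns, choose an independent uniform bijection between the lines of that slope and the records of the column. Join an extra record to the base records of all lines assigned to it. Join any two records in different extra columns.

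**Lemma 7.** *For large $m$, the bijections can be chosen so that:*

1. *an extra record is adjacent to a whole line only if it is assigned to that line;*
2. *two records in different columns belong to, or are assigned to, a common line for at most $r$ slopes;*
3. *if $m$ lines cover the first base column and their assigned records cover every check column, then they all have the same slope.*

*Proof.* For (1), fix a record and a line. The lines assigned to the record in the other slopes are independent. Each meets the fixed line with probability at most $r/m$, and in at most one record. So failure has probability at most $(tr/m)^r/r!\le1/r!$.

For (2), two base records share at most one line. For any other pair, each slope succeeds independently with probability $1/m$, so failure again has probability at most $1/r!$. Both bounds survive a union bound over polynomially many cases.

For (3), consider a family of $m$ lines covering the first column, in which $k\ge1$ lines do not have the most common slope. There are at most $t(mt)^k\le m^{3k}$ such families.

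Split the slopes into two classes so that the smaller class accounts for $k'$ lines, with $k/3\le k'\le m/2$. If the most common slope has at least $m/3$ lines, it can form one class. Otherwise, add slopes to a class until it first has at least $m/3$ lines.

In a given check column, the sets of records assigned to the two classes are independent, and their laws are invariant under permutations of the column. They cover the column with probability at most $1/\binom m{k'}\le2^{-k/3}$. All $r$ check columns are covered with probability at most $m^{-6k}$. Summing over the families and over $k$ gives $o(1)$. □

**Anchors.** Put $t'=\lfloor t/(2r)\rfloor$ and $J=\lfloor t'/(2r)\rfloor$. Inside the pool, choose $r$ disjoint *strips*, each with positions $0,\dots,2t'-1$. Join records in different strips. Add *anchors* $a=1,\dots,J$, each joined to all strip records.

For $0\le x<t'$, the *option* $(a,x)$ consists of anchor $a$ and position $x+ja$ of each strip $j$. Two options share at most one record. There are $n=(2r+1)m+J$ records, and cliques have at most $3r=O(\log n)$ records.

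**Weights.** Edges at the first base column have primary weight 1, and edges at anchors have primary weight 2. Suppose anchor $a$ is clustered with positions $X_1,\dots,X_r$ of the strips. We give this cluster secondary weight

$$-\sum_{j=2}^r\big(X_j-X_1-(j-1)a\big)^2,$$

up to a constant depending only on $a$. This is a sum of edge weights: put $-(X_j-X_1)^2$ on the edges between strips $1$ and $j$, and put the linear terms on the edges at the anchor.

**Theorem 8.** *There are instances with clusters of $O(\log n)$ records on which $\mathrm{OPT}=O(n)$ and $\mathtt{cost}(\pi_{upd})=n^{2-o(1)}$.*

*Proof.* Anchors and first-column records are pairwise nonadjacent. So the primary weight is largest when each anchor takes one record from every strip, and every other record is in the cluster of a first-column record.

In such a clustering, each first-column cluster contains a line and its assigned check records. By Lemma 7(3), these lines have one slope. Each line also keeps its assigned pool record, unless an anchor has taken it. The secondary weight makes the anchors' clusters options.

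A uniformly random best clustering is thus a uniform slope together with an independent uniform system of disjoint options, one per anchor. Each anchor's option excludes at most $r$ options of another anchor. So at least $t'/2$ options are available to an anchor, whatever the others choose. In particular, there are at least $(t'/2)^J$ systems.

A good strategy finds the slope with $t$ questions. It then checks every line of that slope together with its assigned records, using at most $n$ questions. This reveals which pool records the anchors took.

An option that was not chosen has all its pool records taken only if it meets the options of $r$ other anchors. Each of these meets it with probability at most $2r/t'\le1/J$, conditioned on the rest. So the event has probability at most $1/r!$, and testing the surviving options takes $O(n)$ questions in expectation. Every cluster contains an anchor or a first-column record, so no open pair remains.

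Now suppose that only pairs among the anchors and the pool have been asked. The slope is still uniform, so by Lemma 7(2) every other pair has posterior at most $r/t\le1/(2t')$. An anchor whose option has received no YES has an open pair of posterior at least $1/t'$. So $\pi_{upd}$ stays among the anchors and the pool until it has identified all $J$ options.

Each such question tests at most one option. Dropping the questions about options already identified leaves $J$ YES answers. The system of options has entropy at least $J\log(t'/2)$. Lemma 2(1) with $\theta=2e/t'$ now gives at least $Jt'/(2e)=n^{2-o(1)}$ questions in expectation. □

## 5. ALGORITHMS

We now turn to pair instances. Both lower bounds used a hidden variable of small entropy that governs many unlikely matches. We first show that a random matching drawn from $\mathbf Q$ cannot behave in this way. We then use this fact to compare our strategies with an arbitrary one.

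### 5.1 The Entropy of a Matching

Let $P$ be the convex hull of the matchings of $G$, and write $x(v)=\sum_{e\ni v}x_e$. By Edmonds' theorem [6], $P$ is defined by $x\ge0$, by $x(v)\le1$ for all records $v$, and by

$$\sum_{e\subseteq A}x_e\le(|A|-1)/2\qquad\text{for all odd sets }A\text{ with }|A|\ge3 .$$

By the theorem of Cunningham and Marsh [4], every rational linear objective over $P$ has an optimal dual solution in which the odd sets with positive multiplier form a laminar family. That is, any two of them are nested or disjoint.

For $x\in P$, let $\eta(x)$ be the largest entropy of a random matching whose edge probabilities are $x$. The next lemma says that $\eta(x)$ is close to the entropy of independent edges, up to a constant per match. For bipartite graphs it follows from the Bethe lower bound [20, 11, 13]. We give a full proof for general graphs, and claim no priority for the inequality itself.

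**Lemma 9.** *For every $x\in P$, we have $\eta(x)\ge\sum_ex_e\log(1/x_e)-2|x|$.*

*Proof.* Fix $\kappa>2$, and define

$$\varphi(u)=-u\log u+\kappa(1-u)\log(1-u),\qquad f(x)=\eta(x)-\sum_e\varphi(x_e).$$

Since $(1-u)\log(1-u)\ge-u$, it suffices to prove $f\ge0$ and let $\kappa\to2$.

The function $\eta$ is bounded and concave on a polytope, hence lower semicontinuous. So $f$ has a minimizer $x$. At the vertices of $P$ we have $f=0$. Suppose instead that $x$ lies in the relative interior of a face of dimension $d\ge1$. Let

$$E_0=\{e:0<x_e<1\},\qquad m=|E_0|,\qquad w=\sum_{e\in E_0}x_e>0 .$$

Edges with $x_e=1$ touch no edge of $E_0$. We may therefore delete all edges outside $E_0$.

*We first show that $d\ge m-3w$.* The normal cone of $P$ at $x$ has dimension $m-d$. By [4] and complementary slackness, each rational vector in this cone lies in the span of the tight vertex constraints and a laminar family of tight odd-set constraints. There are finitely many such spans, and rational vectors are dense in the cone. So one of the spans has dimension at least $m-d$.

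At most $2w$ vertex constraints are tight. A laminar family of odd sets of size at least 3, all contained in an odd set $A$, has at most $(|A|-1)/2$ members, by induction on $|A|$. If $A$ is tight, this number is the mass of $x$ inside $A$. Summing over the maximal sets of the family bounds its size by $w$. Hence $m-d\le3w$.

*We next show that $d\le m-(1+\kappa)w$.* Let $\mathcal T$ be the tangent space of the face. Let $V$ be the covariance matrix of the maximum-entropy matching with mean $x$. Its range is $\mathcal T$, and its diagonal entries are $x_e(1-x_e)$. On the relative interior of the face, $-\eta$ is the Legendre transform of the log-partition function of the face's vertices. So the Hessian of $\eta$ on $\mathcal T$ is $-V^{-1}$ (see [22, Section 3]).

Let $D$ be the diagonal matrix with entries $-\varphi''(x_e)=1/x_e-\kappa/(1-x_e)$. Since $x$ is a minimizer, $z^\top Dz\ge z^\top V^{-1}z$ for all $z\in\mathcal T$. Apply this to an orthonormal eigenbasis of $V$ on $\mathcal T$, multiply by the eigenvalues, and sum. This gives

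$$d\le\operatorname{tr}(VD)=\sum_{e\in E_0}(1-x_e-\kappa x_e)=m-(1+\kappa)w .$$

The two bounds contradict each other, because $\kappa>2$ and $w>0$. □

### 5.2 Scores

Our analysis needs only two properties of the posterior probabilities. We isolate them so that we can substitute numbers that are easy to compute.

In a pair instance, let $\rho_e=\Pr[e\in M]$ and $\mu=\mathbb E|M|$. Call a positive vector $x$ a *score vector* if:

- **(S1)** $H(M)\ge\sum_e\rho_e\log(1/x_e)+|x|-4\mu$.
- **(S2)** $x_e\le\lambda_e$ for every edge. Moreover, $x_e\ge\lambda_e/64$ whenever $e=uv$ has $x(u)<1/4$ and $x(v)<1/4$.

Lemma 2(2), applied to $x/2$, gives $H(M)\le\sum_e\rho_e\log(2/x_e)+|x|/2$. Together with (S1), this shows that every score vector satisfies

$$|x|\le10\mu. \tag{1}$$

**Lemma 10.** *The vector $\rho$ is a score vector.*

*Proof.* Since $\log\mathbf Q(M)$ is affine in the indicator vector of $M$, the distribution $\mathbf Q$ has the largest entropy among those with its edge probabilities. So $H(M)=\eta(\rho)$, and Lemma 9 gives (S1). For $e=uv$ we have $\rho_e=\lambda_e\Pr[u\text{ and }v\text{ are both unmatched}]$, which gives (S2). □

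**Lemma 11.** *For rational odds, a score vector $x$ can be computed in deterministic polynomial time. It also satisfies*

$$\mathbf Q(M)\le e^{4|M|-|x|}\prod_{e\in M}x_e\qquad\text{for every matching }M. \tag{2}$$

*Proof.* Let $x^*$ maximize the concave function

$$\Psi(x)=\sum_ex_e\big(\log(\lambda_e/x_e)-2\big)$$

over $P$. The partial derivatives are $\log(\lambda_e/x_e)-3$. They are infinite at zero, so $x^*$ is positive.

The Gibbs variational principle and Lemma 9 give

$$\log Z\ge\eta(x^*)+\sum_ex^*_e\log\lambda_e\ge\Psi(x^*).$$

Optimality of $x^*$ in the direction of a matching $M$ gives

$$\sum_{e\in M}\big(\log(\lambda_e/x^*_e)-3\big)\le\Psi(x^*)-|x^*|\le\log Z-|x^*| .$$

In other words,

$$\mathbf Q(M)\le e^{3|M|-|x^*|}\prod_{e\in M}x^*_e. \tag{3}$$

Decreasing a coordinate stays inside $P$, so $x^*_e\le e^{-3}\lambda_e$. Suppose $e=uv$ has $x^*(u)+x^*(v)<1$. Then neither vertex constraint is tight. No odd set $A$ containing $u$ and $v$ is tight either, since twice its mass is at most $|A|-2+x^*(u)+x^*(v)$. So this coordinate can also be increased, and $x^*_e=e^{-3}\lambda_e$.

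It follows that any $x$ with $x^*/2\le x\le x^*$ satisfies (S2) and (2). Taking the expected logarithm of (2) gives (S1).

Finally, (3) with $M=\{e\}$ shows that $\log(1/x^*_e)$ is polynomially bounded in the input length. The function $\Psi$ is 1-strongly concave on $P$. So maximizing it to polynomially many bits determines each $x^*_e$ to small relative error. The ellipsoid method does this in polynomial time over the matching polytope [10]. □

For two sources, the optimum has the form $x^*_{uv}=e^{-3}\alpha_u\lambda_{uv}\beta_v$. The scores are obtained by rescaling the rows and columns of the matrix of odds.

### 5.3 Threshold Querying

The strategy $\pi_{scale}$ asks questions in batches and halves a threshold between batches. We count every question in a batch, including those that turn out to be redundant.

**Algorithm 1** $\pi_{scale}(G,p,T)$, for $T$ a power of two

```
1: for i = 0 → log2 T do
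2:     compute the scores x of Lemma 11 on the residual graph
3:     ask, in one batch, every residual edge e with x_e ≥ 2^(-i)
4:     delete the NO edges and the endpoints of the YES edges
5: end for
```

In the same way, let $\pi_{upd}(T)$ be $\pi_{upd}$, stopped as soon as every open pair has posterior below $1/T$.

To compare procedures that may stop early, we charge $T$ for each match that is not confirmed:

$$\mathtt{loss}_T(\pi)=\mathbb E[\text{number of questions}]+T\cdot\mathbb E[\text{number of edges of }M\text{ not asked}].$$

Fix $T=2^h$. We analyze our two strategies together. For $\pi_{scale}$, *stage* $i$ is batch $i$. For $\pi_{upd}$, stage $i$ follows stage $i-1$ and lasts while the largest posterior is at least $2^{-i}$.

Let $D_i$ be the set of matches found in stage $i$, for $0\le i\le h$. Let $D_{h+1}$ be the set of matches never found. Put

$$\mu_i=\mathbb E|D_i\cup\dots\cup D_{h+1}|,\qquad \mu_{h+2}=0,\qquad W=\sum_{i=0}^{h+1}2^i\mu_i .$$

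**Lemma 12.** *Each of the two strategies has loss at most $10W$.*

*Proof.* A question of $\pi_{upd}$ in stage $i$ succeeds with probability at least $2^{-i}$. So the stage has at most $2^i\mu_i$ questions in expectation. Batch $i$ of $\pi_{scale}$ has at most $2^i|x|$ questions, which by (1) is at most $10\cdot2^i\mu_i$ in expectation. The penalty is $2^h\mu_{h+1}$. □

Now fix any competing procedure $\sigma$. We may assume that it is deterministic and never repeats a question. Suppose that, in expectation, it asks $q$ questions and misses $r$ matches, of which $r_i$ lie in $D_i$.

The next lemma charges the matches of each stage to questions of $\sigma$. Charging all of its questions at every stage would lose a logarithmic factor. We arrange that each question is charged at most ten times.

**Lemma 13.** *There are $q_1,\dots,q_{h+1}\ge0$ with $\sum_iq_i\le10q$ such that, for $1\le i\le h+1$,*

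$$22\,(\mu_i-\mu_{i+1}-r_i)\le5\mu_{i-1}+160e^{22}\,2^{-i}q_i .$$

*Proof.* Fix $i$. For $\pi_{upd}$, condition on its history at the end of stage $i-1$, and let $x$ be the posterior probabilities at that time. For $\pi_{scale}$, condition on its history at the start of stage $i-1$, and let $x$ be the scores computed then.

In both cases $x$ is a score vector for the residual instance, and every edge of $D_i$ has $x_e<2^{1-i}$. Within this proof, $M$ is the matching of that residual instance and $\mu$ is its conditional expected size. The average of $\mu$ over histories is at most $\mu_{i-1}$.

Let $M'$ be the set of edges of $D_i$ that $\sigma$ asks when it is run from the beginning on the same truth. Let $j$ be the conditional expectation of $|M'|$. We will describe $M$ in three parts and compare the length of the description with (S1).

*First, describe $M\setminus M'$.* By Lemma 2(2),

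$$H(M\setminus M')\le\sum_e\Pr[e\in M\setminus M']\log(1/x_e)+|x| .$$

*Second, describe some endpoints of $M'$.* Call a record $v$ *heavy* if $x(v)\ge1/4$. By (1), at most $8|x|\le80\mu$ records are heavy. From each edge of $M'$ that has a heavy endpoint, pick one such endpoint by a fixed rule. Let $Y$ be the set of picked records. Lemma 2(1) with $\theta=1/80$ gives

$$H(Y)\le j\log80+\mu .$$

*Third, describe $M'$.* For $i\le h$, call a residual edge *relevant* if it touches $Y$ or if

$$2^{-i}\le\lambda_e<2^{7-i}.$$

For $i=h+1$, call every residual edge relevant.

Every edge of $M'$ is relevant. To see this for $i\le h$, take an edge $e\in M'$ with no heavy endpoint. Our strategy asked it in stage $i$, when its score was at least $2^{-i}$. So $\lambda_e\ge2^{-i}$ by the first part of (S2). The second part of (S2), applied to $x$, gives $\lambda_e\le64x_e<2^{7-i}$.

Given the history, $M\setminus M'$ and $Y$, we can now find $M'$ by simulating $\sigma$. Answers outside the residual graph follow from the history. Edges of $M\setminus M'$ receive YES. Other edges that are not relevant receive NO. Only the remaining questions need to be asked, and their YES answers are exactly $M'$.

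Let $q'$ be the conditional expected number of these questions. Lemma 2(1) gives

$$H(M'\mid M\setminus M',Y)\le j\log(1/\theta)+\theta q' .$$

The three upper bounds sum to at least $H(M)$. Comparing with (S1), the term $|x|$ and the terms for $M\setminus M'$ cancel. What remains is

$$j\log2^{i-1}\ \le\ \sum_e\Pr[e\in M']\log(1/x_e)\ \le\ 5\mu+j\log(80/\theta)+\theta q' .$$

Take $\theta=80e^{22}2^{1-i}$ to get $22j\le5\mu+\theta q'$. Averaging over histories proves the stated inequality, with $q_i$ the average of $q'$.

It remains to bound $\sum_iq_i$. Fix the truth and one question of $\sigma$. Each of its endpoints belongs to the set $Y$ of at most one stage, since a record has at most one match. Its odds lie in $[2^{-i},2^{7-i})$ for at most seven values of $i$. It may be counted once more for $i=h+1$. So it is counted at most ten times. □

**Theorem 14.** *There is an absolute constant $c$ such that, for every pair instance, every power of two $T\ge1$ and every adaptive procedure $\sigma$,*

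$$\mathtt{loss}_T(\pi_{upd}(T))\le c\cdot\mathtt{loss}_T(\sigma)\qquad\text{and}\qquad\mathtt{loss}_T(\pi_{scale}(T))\le c\cdot\mathtt{loss}_T(\sigma).$$

*Proof.* Multiply the inequality of Lemma 13 by $2^i$ and sum over $1\le i\le h+1$. Over this range,

$$\sum_i2^i(\mu_i-\mu_{i+1})\ge\frac{W-\mu_0}2,\qquad\sum_i2^i\mu_{i-1}\le2W,\qquad\sum_i2^ir_i\le2Tr .$$

Therefore

$$11(W-\mu_0)-44Tr\le10W+1600e^{22}q .$$

Every match is either asked or missed by $\sigma$, so $\mu_0\le q+r$. Hence $W=O(q+Tr)$, and Lemma 12 finishes the proof. □

The parameter $T$ only decides when our strategies stop. A single run is therefore near-optimal for all these penalties at once, each at its own stopping point. Complete resolution follows.

**Theorem 15.** *On every pair instance, $\mathtt{cost}(\pi_{upd})=O(\mathrm{OPT})$. For rational probabilities, a deterministic polynomial-time algorithm resolves every pair instance in at most $\lceil\log_2n\rceil+2$ rounds, with $O(\mathrm{OPT})$ questions in expectation. Both implied constants are absolute.*

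*Proof.* Let $T=2^{\lceil\log_2n\rceil}$. The algorithm runs $\pi_{scale}(T)$ and then asks all residual edges in one last batch. The strategy $\pi_{upd}$ also asks only residual edges after the point at which $\pi_{upd}(T)$ stops.

A residual edge either joins two records that are unmatched in $M$, or touches a match that has not been found. Every strategy asks the edges of the first kind, so their expected number is at most $\mathrm{OPT}$. There are at most $2n\le2T$ edges of the second kind per match not found.

The total cost is thus at most $\mathrm{OPT}$ plus twice the loss. Apply Theorem 14 with $\sigma=\pi_{opt}$, whose loss is $\mathrm{OPT}$. □

## 6. RELATED WORK

Wang et al. [23] introduced the decreasing-probability order, and withdrew its claimed optimality [24] after the work of Vesdapunt et al. [21]. We use the model and the benchmark of [21]. Firmani et al. [8] and Mazumdar and Saha [16] obtain better guarantees for ordering heuristics when the scores come from a noise model. Lutz et al. [15] characterize optimal strategies for a uniformly random partition. Whang et al. [25] select questions to improve accuracy, under a different probabilistic model. Our positive result restricts the size of entities, but assumes nothing about how the probabilities arise.

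Greedy use of a posterior is standard in active learning [5, 9]. The guarantees there are logarithmic in the number of hypotheses or in the inverse of the smallest prior probability. Patron et al. [17] choose same-cluster questions by expected information gain under a posterior. Posteriors over matchings are also used in statistical record linkage [19]. We know of no earlier constant-factor guarantee for selecting questions in pair instances with arbitrary odds.

Several of our tools come from elsewhere. Lemma 9 belongs to the line of permanent and matching inequalities of Schrijver [20], Gurvits [11] and Lelarge [13]. Its count of tight constraints is the one used in iterated rounding. The idea that few tight constraints leave room for nearly independent choices appears in the work of Bansal [2]. Matrix scaling was used to approximate permanents by Linial et al. [14]. The graph of lines in Section 4.3 is the construction of Ruzsa and Szemerédi [18], in the generality given by Alon [1].

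## 7. EXTENSIONS

A classifier's odds are rarely exact. The guarantee for $\pi_{scale}$ survives bounded errors, even against a competitor that knows the true odds.

**Corollary 16.** *Suppose the true odds of a pair instance satisfy $\lambda_e/B\le\lambda'_e\le B\lambda_e$, and $\pi_{scale}$ is run with the odds $\lambda$. Then its guarantees in Theorems 14 and 15 hold under the true distribution, with constants depending only on $B$.*

*Proof.* Work in any residual graph, and use primes for the true distribution. By the Heilmann–Lieb theorem [12], the generating polynomial of $|M|$ has only real roots. So $|M|$ is distributed as a sum of independent Bernoulli variables, and

$$Z/Z'\le\mathbb E'B^{|M|}\le e^{(B-1)\mu'} .$$

Also, $\mathbf Q'(M)\le B^{|M|}\mathbf Q(M)Z/Z'$. Combining these with (2) gives (S1) for the true distribution, with $3+B+\log B$ in place of 4. Property (S2) involves only the input odds, so it is unchanged. The analysis of $\pi_{scale}$ uses the distribution only through (S1), so only its numerical constants change. □

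## 8. CONCLUSION

We analyzed the strategy that updates its probabilities and asks the likeliest pair. When entities have at most two records, it is optimal up to a constant factor, and a convex program gives the same guarantee in logarithmically many rounds. With three sources it can lose a polynomial factor, and with entities of logarithmic size it can lose a nearly linear one.

We have not determined the best constant for pairs, or the exact exponent for a fixed entity size $s\ge3$. Our lower bounds concern $\pi_{upd}$ only. They leave open whether another strategy with access to the posterior is near-optimal for small entities.

## 9. REFERENCES

[1] N. Alon. Testing subgraphs in large graphs. *Random Structures & Algorithms*, 21:359–370, 2002.

[2] N. Bansal. On a generalization of iterated and randomized rounding. In *STOC*, 2019.

[3] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA*, 32:331–332, 1946.

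[4] W. H. Cunningham and A. B. Marsh. A primal algorithm for optimum matching. *Mathematical Programming Study*, 8:50–72, 1978.

[5] S. Dasgupta. Analysis of a greedy active learning strategy. In *NIPS*, 2004.

[6] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards B*, 69:125–130, 1965.

[7] I. P. Fellegi and A. B. Sunter. A theory for record linkage. *J. Amer. Statist. Assoc.*, 64:1183–1210, 1969.

[8] D. Firmani, B. Saha, and D. Srivastava. Online entity resolution using an oracle. *PVLDB*, 9(5):384–395, 2016.

[9] D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 42:427–486, 2011.

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[11] L. Gurvits. Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation. ECCC report, 2011.

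[12] O. J. Heilmann and E. H. Lieb. Theory of monomer-dimer systems. *Comm. Math. Phys.*, 25:190–232, 1972.

[13] M. Lelarge. Counting matchings in irregular bipartite graphs and random lifts. In *SODA*, 2017.

[14] N. Linial, A. Samorodnitsky, and A. Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica*, 20:545–568, 2000.

[15] Q. Lutz, É. de Panafieu, A. Scott, and M. Stein. Active clustering for labeling training data. In *NeurIPS*, 2021.

[16] A. Mazumdar and B. Saha. A theoretical analysis of first heuristics of crowdsourced entity resolution. In *AAAI*, 2017.

[17] A. Patron, C. Leiber, and K. Puolamäki. Bayesian active clustering with oracle noise. arXiv:2611.36003, 2026.

[18] I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. In *Combinatorics (Keszthely, 1976)*, pages 939–945, 1978.

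[19] M. Sadinle. Bayesian estimation of bipartite matchings for record linkage. *J. Amer. Statist. Assoc.*, 112:600–612, 2017.

[20] A. Schrijver. Counting 1-factors in regular bipartite graphs. *J. Combin. Theory Ser. B*, 72:122–135, 1998.

[21] N. Vesdapunt, K. Bellare, and N. Dalvi. Crowdsourcing algorithms for entity resolution. *PVLDB*, 7(12):1071–1082, 2014.

[22] M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1:1–305, 2008.

[23] J. Wang, G. Li, T. Kraska, M. J. Franklin, and J. Feng. Leveraging transitive relations for crowdsourced joins. In *SIGMOD*, pages 229–240, 2013.

[24] J. Wang, G. Li, T. Kraska, M. J. Franklin, and J. Feng. The expected optimal labeling order problem for crowdsourced joins and entity resolution. arXiv:1409.7472, 2014.

[25] S. E. Whang, P. Lofgren, and H. Garcia-Molina. Question selection for crowd entity resolution. *PVLDB*, 6(6):349–360, 2013.
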